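# How Many Task Switches Does Continual Learning Need? A Double-Logarithmic Law for Teacher–Student Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay mitigates catastrophic forgetting, and optimised replay protocols switch between tasks very often. We ask how many switches are necessary. We study online SGD, at a constant learning rate below an explicit threshold, for a multi-headed two-layer erf network with Gaussian inputs and noiseless labels. The student has one hidden unit for each of the linearly independent features used by the teachers. Let $\tau\ge2$ be the least number of tasks that together use every feature. Fix a sufficiently large dimension, and initial weights of non-zero loss from which the tasks can be learned. We prove that the least number of switches needed to reach loss $\epsilon$ with $\log^2(1/\epsilon)$ samples is $(\tau-1+o(1))\log_2\log(1/\epsilon)$. The lower bound covers all adaptive protocols. The upper bound is attained, after a warm-up, by geometrically expanding blocks that replay only $\tau$ tasks. We also treat the infinite-dimensional dynamics for positively correlated single-feature teachers, with learning rate at most $2$ and learnable tasks. There, $\Theta(\log\alpha_F)$ switches in a training time $\alpha_F$ are necessary and sufficient for any exponential rate below the linearised rate of interleaving.

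## 1 Introduction

A network trained on tasks in sequence tends to lose the earlier ones (McCloskey & Cohen, 1989). Replay counters this by returning to old tasks. In the teacher–student model of Lee et al. (2021, 2022), Mori, Sarao Mannelli & Mignacco (2024) used Pontryagin's principle to compute task-selection protocols. They found a focus phase on the new task, followed by a revision phase with many switches. They also observed that shuffling the revision phase costs little, whereas a single switch causes catastrophic forgetting.

These observations leave open how much interleaving is needed. The question matters whenever a switch is expensive, for instance because a dataset must be reloaded. Existing convergence theory for repeated tasks gives polynomial or geometric decay in the number of task visits, which suggests about $\log(1/\epsilon)$ switches for loss $\epsilon$. In the multi-headed model the answer is exponentially smaller.

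**Our contribution.** We work with erf units, Gaussian inputs, noiseless labels, an exactly parameterised student and a constant learning rate.

- We find the switching complexity of SGD in fixed large dimension, with its leading constant (Theorem 1). If the tasks are learnable from the given initialisation, and the sample budget is sufficient but polylogarithmic, it is $(\tau-1+o(1))\log_2\log(1/\epsilon)$. Near a solution the error term is $O(1)$, even with unlimited samples.
- We identify the constant. The number $\tau$ is the set-cover number of the features by the tasks, and does not depend on the correlations between features. In the model of Mori et al., it is the number of tasks.
- We give a *doubling protocol* that attains the law after a warm-up. Its rule is that the task being trained never has much less than half the practice of another replayed task.
- We prove bounds of the same order for the order-parameter equations of Mori et al., for $0<\gamma<1$ and $\eta\le2$ (Theorem 2). When the tasks are learnable, their optimal protocols must switch at least $\log_3\alpha_F-O(1)$ times.

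**Further related works.** The closest theory treats continual learning as successive projections. Evron et al. (2022, 2023) analysed linear models, and Schliserman & Koren (2026) give recent worst-case rates for random orderings. Schliserman et al. (2026) proved local linear convergence for homogeneous deep networks, and showed that global convergence can fail. These works concern other models. We know of no earlier doubly exponential rate in the number of switches, nor of a matching lower bound.

The local rate of alternating projections is governed by the angle between the manifolds (Lewis & Malick, 2008), so acceleration at right angles is a familiar principle. Our upper bound rests on an instance of it. Expanding review intervals go back to Leitner (1972) and are used empirically for replay (Feng et al., 2026; Atreya et al., 2026). Davidson & Mozer (2020) observed that forgetting slows with repeated training, and Lee et al. (2022) varied the interleaving period numerically. Double-logarithmic counts also occur in batched bandits (Perchet et al., 2016), where they come from statistical estimation.

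## 2 Model-based theoretical framework

Inputs are $x\sim\mathcal N(0,I_N)$, and $g(z)=\mathrm{erf}(z/\sqrt2)$. We absorb the usual factor $1/\sqrt N$ into the weights. The *features* $w_1^*,\dots,w_K^*$ are linearly independent unit vectors with Gram matrix $S$. Write $\lambda_k^*=w_k^*\cdot x$ and $\lambda_k=w_k\cdot x$. For tasks $t=1,\dots,T$, the teacher and the student compute

$$y^{(t)}=\sum_{k=1}^K v_{*k}^{(t)}g(\lambda_k^*),\qquad \hat y^{(t)}=\sum_{k=1}^K v_k^{(t)}g(\lambda_k).$$

Task $t$ *uses* the features in $U_t=\{k:v_{*k}^{(t)}\ne0\}\neq\emptyset$, and every feature is used by some task. The *cover number* $\tau$ is the least number of sets $U_t$ whose union is $\{1,\dots,K\}$. We assume $\tau\ge2$. The model of Mori et al. is the *single-feature model*, in which $K=T$, $U_t=\{t\}$ and $v^{(t)}_{*t}=1$. There $\tau=T$.

With $\Delta=\hat y^{(t)}-y^{(t)}$, a step on task $t$ draws a fresh input and updates

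$$w_k\leftarrow w_k-\frac\eta N\Delta\,v_k^{(t)}g'(\lambda_k)\,x,\qquad v_k^{(t)}\leftarrow v_k^{(t)}-\frac\eta N\Delta\,g(\lambda_k). \tag{1}$$

The loss is $h=\frac1T\sum_t\varepsilon_t$, where $\varepsilon_t=\frac12\mathbb E\Delta^2$. Throughout,

$$0<\eta<\pi/\max_t|v_*^{(t)}|^2. \tag{2}$$

A *solution* is the configuration $w_k=w_k^*$, $v^{(t)}=v_*^{(t)}$, or its image under permutations and sign flips of the hidden units.

**Protocols and switching complexity.** A protocol selects the task at each step before seeing the new input. It may be randomised, and may use the teachers and the whole past. A *block* is a maximal run of steps on one task, and a *switch* is a change of task.

Let $n(\epsilon,p,P)$ be the least $n$ for which some protocol, with probability at least $p$, reaches $h\le\epsilon$ within $n$ switches and $P$ samples. The best probability of learning the tasks at all is

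$$p_*=\lim_{\epsilon\to0}\ \sup_{\text{protocols}}\ \Pr(h\le\epsilon\text{ at some step}).$$

**Order-parameter dynamics.** After $\mu$ steps the training time is $\alpha=\mu/N$. As $N\to\infty$, the heads and the overlaps $Q_{kl}=w_k\cdot w_l$, $M_{kl}=w_k\cdot w_l^*$ obey closed ODEs (Saad & Solla, 1995; Lee et al., 2021). The derivative of each order parameter is the limit of $N$ times its expected increment under (1). For these ODEs, protocols are piecewise constant in $\alpha$.

## 3 Results and applications

### 3.1 SGD in finite dimension

**Theorem 1.** *Assume (2), and let $N\ge N_0$, where $N_0$ depends only on $S$, the teacher heads and $\eta$. Fix initial weights with loss $h^0>0$, and let $0<p<p_*$. There is $C$ such that, for all small $\epsilon$ and all finite $P\ge C\log(1/\epsilon)$,*

$$(\tau-1)\Big[\log_2\log\frac1\epsilon-\log_2\log P\Big]-C\ \le\ n(\epsilon,p,P)\ \le\ (\tau-1)\log_2\log\frac1\epsilon+C .$$

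*Moreover, for every $p\in(0,1)$ there is $h_0>0$ such that $0<h^0\le h_0$ implies $p_*>p$ and*

$$n(\epsilon,p,P)=(\tau-1)\log_2\log\frac1\epsilon+O(1),$$

*uniformly in $C\log(1/\epsilon)\le P\le\infty$. The constants may depend on the model, $N$, $p$ and the initial weights.*

Some condition like $p<p_*$ is unavoidable. For $p>p_*$, no number of switches suffices when $\epsilon$ is small. The proof is in Appendices A–C, and we describe its ideas here.

**Forgetting is of second order.** Near a solution, task $t$ moves a unit $s\notin U_t$ in proportion to $v_s^{(t)}\Delta$. Both factors vanish when task $t$ is solved. A block that starts with error $\delta$ therefore displaces the unused units by $O(\delta^2)$, however long it lasts.

**The doubling protocol.** Number the tasks so that $1,\dots,\tau$ form a cover. The *practice* $\alpha_t$ of a task is the time spent on it since this protocol began. Given a target $A\ge2$, visit the cover tasks cyclically, and end block $j=1,2,\dots$ when the current task's practice reaches

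$$m_j=\min\{2^{j/(\tau-1)},A\}, \tag{3}$$

rounded up to a multiple of $1/N$ for SGD. All cover tasks reach practice $A$ within $(\tau-1)\log_2A+\tau$ blocks. For two tasks the block lengths are $2,4,6,12,24,\dots$.

At contraction rate $r$, a task with practice $\alpha_t$ has error about $e^{-r\alpha_t/2}$. It disturbs the others by about $e^{-r\alpha_t}$, which is harmless to any task with practice up to $2\alpha_t$. Schedule (3) uses exactly this allowance. Each task outside the cover needs only one block after the warm-up, since no other task alters its head.

**No protocol is faster.** Any $\tau-1$ consecutive blocks leave some feature unused. A protocol might try to arrange that the displacement of that unit carries it exactly onto its target. We show that sampling noise prevents this, even if blocks are stopped adaptively. Over $\tau-1$ blocks, the error can then be squared but no more, up to a random factor with a polynomial tail.

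**The impact of task similarity.** Correlations between features do not affect the leading term, but shared features do. Three single-feature tasks need about $2\log_2\log(1/\epsilon)$ switches. Adding a fourth task that uses two of the three features halves this number, under the hypotheses of the theorem.

### 3.2 The infinite-dimensional dynamics

In the ODEs the displacement of an unused unit is deterministic, so a tuned protocol might cancel it. A separate argument is therefore needed.

Let $\Lambda>0$ be the least eigenvalue of the Hessian of $\varepsilon_t$ with respect to $(v^{(t)},w_t)$ at the solution, and put $r_*=2\eta\Lambda$. Linearising equal-share interleaving gives the loss decay rate $r_*/T$.

**Theorem 2.** *Consider the ODEs of the single-feature model, with $T\ge2$, $S_{tt'}=\gamma\in(0,1)$ for $t\ne t'$, and $0<\eta\le2$. Fix an initial state with $h>0$.*

*(a) There is $C$ such that every protocol with $n$ switches satisfies $h(\alpha)\ge\exp(-C\,3^n)$ at all times.*

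*(b) Suppose that the infimum of $h$ over all protocols and times is zero, and let $0<r<r_*$. For every large $\alpha_F$, some protocol with at most $(T-1)\log_2\alpha_F+O(1)$ switches achieves $h(\alpha_F)\le e^{-r\alpha_F/T}$.*

Under the hypothesis of (b), the least number of switches that achieves this loss lies between $\log_3\alpha_F-O(1)$ and $(T-1)\log_2\alpha_F+O(1)$. The lower bound applies in particular to any optimal protocol. The initial state may be the end of the first training phase of Mori et al.

The base $3$ comes from the noise that a block injects into unused units, orthogonally to all teachers. Its variance is at least a constant times the cube of the starting loss, and that block cannot remove it. Part (b) is proved in Appendix B and part (a) in Appendix D.

## 4 Discussion

**Conclusion.** In this model, frequent interleaving is not needed for exponential convergence, but a bounded number of revisions is not enough. The loss can fall doubly exponentially in the number of switches, and expanding rehearsal attains this. For SGD, the precise law depends only on how the tasks cover the features.

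**Limitations and Perspectives.** We assume learnability, and prove it only near a solution. The constants in Theorem 1 depend on $N$. Theorem 2 determines the order of the switching complexity but not its constant. Its protocol approaches the linearised rate of interleaving, and we do not claim that it attains the optimal loss. Learning-rate control, label noise and over-parameterised students are not covered. The framework of Mignacco & Mori (2025) offers a natural setting for these extensions.

## A Details on the local dynamics

Fix a solution. By symmetry we take it to be $(w^*,v_*)$. A *group* is one hidden unit or one head. Let $\theta$ collect the errors of all groups, and let $\theta_t$ collect those of head $t$ and of the units in $U_t$. Write $e_s=|w_s-w_s^*|$. ODE states are realised by vectors in $\mathbb R^{2K}$, and all these norms are functions of the order parameters. Constants $c,C>0$ may change from line to line. Those in Lemmas 1, 3 and 4 do not depend on $N$.

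When task $t$ is fixed we omit it from the heads. Define

$$\phi(x)=\Big(\big(g(\lambda_k^*)\big)_{k\le K},\ \big(v_{*k}\,g'(\lambda_k^*)\,x\big)_{k\in U_t}\Big).$$

We have $\Delta=\sum_k(v_k-v_{*k})g(\lambda_k)+\sum_{k\in U_t}v_{*k}\big(g(\lambda_k)-g(\lambda_k^*)\big)$. For $|\theta|\le1$, Taylor's formula gives, in each fixed $L^q$ norm,

$$\|\Delta\|\le C|\theta_t|,\qquad \|\Delta-\phi\cdot\theta_t\|\le C|\theta||\theta_t|,\qquad \|(\nabla_{\theta_t}\hat y-\phi)\cdot\zeta\|\le C|\theta||\zeta|. \tag{4}$$

### A.1 The loss near a solution

**Lemma 1.** *If $\zeta\ne0$, then $\phi\cdot\zeta$ is a non-zero analytic function of $x$, and $\mathbb E(\phi\cdot\zeta)^2\ge c|\zeta|^2$. Hence $h\asymp|\theta|^2$ near a solution.*

*Proof.* Write $\zeta=(b,(u_k))$, with $u_k=0$ for $k\notin U_t$. The gradient of $\phi\cdot\zeta$ in $x$ is

$$\sum_kg'(\lambda_k^*)\big[b_kw_k^*+v_{*k}u_k-v_{*k}\lambda_k^*(u_k\cdot x)w_k^*\big].$$

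The Gaussians $g'(\lambda_k^*)$ are linearly independent over the polynomials, because they decay at distinct rates on a generic line. If the gradient vanishes, so does each bracket. This gives $u_k=0$ and then $b_k=0$. Only $2K$ directions are involved, so compactness gives a constant independent of $N$. The last claim follows from (4). ∎

The next proof uses Hermite tensors, a standard tool for identifiability (Janzamin et al., 2015).

**Lemma 2.** *As $h\to0$, the distance to the set of solutions tends to zero.*

*Proof.* Put $\hat w=w/\sqrt{1+|w|^2}$. The first and third Hermite coefficients of $g(w\cdot x)$ are fixed non-zero multiples of $\hat w$ and $\hat w^{\otimes3}$. Along a sequence with $h\to0$, we therefore have

$$\sum_kv_k^{(t)}\hat w_k^{\otimes j}\to\sum_kv_{*k}^{(t)}(\hat w_k^*)^{\otimes j},\qquad j=1,3. \tag{5}$$

Take a linear combination of tasks in which every feature has a non-zero coefficient. View its third-order tensor as a map from vectors to matrices. The limiting map has rank $K$ and range $\mathcal D=\operatorname{span}\{w_k^*w_k^{*\top}\}$. The student's map thus eventually has rank exactly $K$. Its range is $\operatorname{span}\{u_ku_k^\top\}$, where $u_k=w_k/|w_k|$, and this range converges to $\mathcal D$.

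In a basis extending the features, the elements of $\mathcal D$ are diagonal. So, along a subsequence and up to sign, each $u_k$ converges to a feature. Suppose $u_k$ and $u_l$ had the same limit $w^*$. The normalised difference $u_ku_k^\top-u_lu_l^\top$ would accumulate at a matrix $yw^{*\top}+w^*y^\top$ with $0\ne y\perp w^*$. This matrix is not in $\mathcal D$, a contradiction.

We may therefore relabel so that $u_k\to w_k^*$. Then (5) gives $v_k^{(t)}|\hat w_k|^j\to2^{-j/2}v_{*k}^{(t)}$ for $j=1,3$. Choosing $t$ with $k\in U_t$ shows that $|w_k|\to1$. Convergence of the heads follows. ∎

### A.2 Drift estimates

Let $\mathcal L_tF$ be $N$ times the expected increment of $F$ in one step on task $t$. For the ODEs it is $\mathrm dF/\mathrm d\alpha$.

**Lemma 3.** *There are $r,\delta_0>0$ and $N_0$ such that, for $|\theta|\le\delta_0$ and $s\notin U_t$,*

$$\mathcal L_t|\theta_t|^2\le-r|\theta_t|^2,\qquad |\mathcal L_te_s^2|\le C\big(e_s|\theta_t|^2+|\theta_t|^4\big),\qquad \mathcal L_t|\theta|^2\le0. \tag{6}$$

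*This holds for SGD with $N\ge N_0$, and for the ODEs.*

*Proof.* By (1),

$$\mathcal L_t|\theta_t|^2=-2\eta\,\mathbb E[\Delta\,\theta_t\cdot\nabla_{\theta_t}\hat y]+\frac{\eta^2}N\mathbb E[\Delta^2|\nabla_{\theta_t}\hat y|^2].$$

Here $|\nabla_{\theta_t}\hat y|^2\le K+\frac2\pi|v|^2|x|^2$. Since $\Delta$ depends on at most $2K$ directions, $\mathbb E[\Delta^2|x|^2]\le N\,\mathbb E\Delta^2+C|\theta_t|^2$. Using (4),

$$\mathcal L_t|\theta_t|^2\le-2\eta\big(1-\eta|v_*|^2/\pi\big)\mathbb E(\phi\cdot\theta_t)^2+C(|\theta|+1/N)|\theta_t|^2.$$

Condition (2) and Lemma 1 give the first bound.

For $s\notin U_t$ we have $|v_s|\le|\theta_t|$. The increment of $w_s$ therefore has mean of norm at most $C|\theta_t|^2/N$, and second moment at most $C|\theta_t|^4/N$. This gives the second bound. The third follows by summing the first two and reducing $\delta_0$. ∎

The supermartingale maximal inequality now shows that, under every protocol,

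$$\Pr(|\theta|>\delta\text{ at some step})\le|\theta^0|^2/\delta^2,\qquad \delta\le\delta_0. \tag{7}$$

## B Analysis of the doubling protocol

**Lemma 4.** *Let $0<r'<r$, and let $|\theta^0|$ be small enough. For every $A\ge2$, the doubling protocol ends with $\sum_{t\le\tau}|\theta_t|^2\le Ce^{-r'A}$. For SGD this holds with probability at least $1-C|\theta^0|^{2/3}$, and for the ODEs it holds surely.*

*Proof.* Give each unit and each cover head a clock $\beta_i$. It equals the practice of the task that used the group most recently, and is initially zero. At the start of a block on task $t$, the clocks of the groups in $\theta_t$ are reset to $\alpha_t$.

Schedule (3) has two properties. First, each block starts on a least-practised task, so a reset never increases a clock. Second, during a block on task $t$, every clock is at most $2\alpha_t+5$. For the latter, use $m_{j-1}\le2m_{j-\tau}+1$ when $j>\tau$, and $m_\tau\le5$.

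Choose $u_0$ with $r'+4/u_0\le r$, and put

$$\psi(u)=(1+u/u_0)^{-2}e^{-r'u/2},\qquad \Phi=\sum_i\frac{|\text{error of group }i|^2}{\psi(\beta_i)^2},\qquad \delta=|\theta^0|^{2/3}.$$

The sum runs over groups with a clock. Initially $\Phi\le\delta^3$, and resets do not increase $\Phi$. Stop when $\Phi>\delta^2$. Until then $|\theta|\le\delta_0$, because heads outside the cover do not move.

During a block on task $t$, the term $|\theta_t|^2/\psi(\alpha_t)^2$ has non-positive drift. Indeed $-2\psi'/\psi\le r$, and for SGD $(1-r/N)e^{r/N}\le1$. By (6), the term of a unit $s\notin U_t$ has drift at most $C(\delta^3R+\delta^4R^2)$, where

$$R=\frac{\psi(\alpha_t)^2}{\psi(\beta_s)}\le\frac{\psi(\alpha_t)^2}{\psi(2\alpha_t+5)}\le\frac C{(1+\alpha_t)^2}.$$

This is integrable in $\alpha_t$, so the total drift is at most $C\delta^3$. By Markov's inequality, the process is stopped with probability at most $C\delta$. The ODE trajectory is never stopped. At the end every clock is at least $A$, which proves the claim. ∎

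**Proof of the upper bound in Theorem 1.** Take $p<p'<p_*$ and a small $\delta>0$. By Lemma 2, some protocol comes within $\delta^2$ of a solution with probability above $p'$. It does so within a number of steps $P_0$ independent of $\epsilon$. This is the warm-up.

Next, train each task outside the cover once, for a time $A=C_1\log(1/\epsilon)$ with $C_1$ large. By (7), the state remains within $\delta$ of the solution except with probability $\delta^2$. By (6) and Markov's inequality, each of these heads then has squared error at most $\epsilon^2$, except with additional probability $O(\epsilon)$. These heads never change again.

Finally, run the doubling protocol with target $A$. Lemmas 1 and 4 give $h\le\epsilon$ with total probability at least $p'-O(\delta^{2/3}+\epsilon)>p$. We have used $O(\log(1/\epsilon))$ samples and at most $P_0+T+(\tau-1)\log_2A$ switches. Omitting the warm-up shows that $p_*\to1$ as $h^0\to0$. ∎

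**Proof of Theorem 2(b).** We only need to sharpen the rate in (6). Put

$$c_2=\mathbb E g'(\lambda_t^*)^2=\frac2{\pi\sqrt3},\qquad c_4=\mathbb E g'(\lambda_t^*)^4=\frac4{\pi^2\sqrt5}.$$

Split $\theta_t=(z,\xi_t)$, where $\xi_t$ is the part of $w_t$ orthogonal to all features. The Hessian $\mathbb E\phi\phi^\top$ is block diagonal, and equals $c_2I$ on $\xi_t$. Testing it on the direction $w_t^*$ gives $\Lambda\le c_2/3$. By (4),

$$\mathcal L_t|z|^2\le-2\eta\Lambda|z|^2+C|\theta||\theta_t|^2,$$

$$\mathcal L_t|\xi_t|^2\le-\eta(2c_2-\eta c_4)|\xi_t|^2+C|z|^2+C|\theta||\theta_t|^2.$$

Since $\eta\le2<c_2/c_4$, we have $\eta(2c_2-\eta c_4)>r_*$.

Multiply the squared orthogonal part of every unit by a small weight $\omega>0$. In this equivalent norm, and in a small enough ball, the first two bounds of (6) hold with any rate below $r_*$. These are the only bounds used in Lemma 4.

By hypothesis and Lemma 2, a fixed protocol of some duration $\alpha_0$ brings the state close enough to a solution. Apply Lemma 4 with $A=(\alpha_F-\alpha_0)/T$ and $r'$ strictly between $r$ and $r_*$. ∎

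## C The lower bound for SGD

In this appendix $N$ is fixed and constants may depend on it. We take $\delta_0$ small enough that the eigenvalues of $Q$ lie in a fixed compact subset of $(0,\infty)$, and $Q_{kk}\le2$, whenever the first layer is within $\delta_0$ of the features.

### C.1 A single step

**Lemma 5.** *Let $0<u<1$. Except with probability $Cu^{1/3}$, one step from any state gives $|\theta'|\ge u\min\{|\theta|,\delta_0\}$. If $|\theta|\le\delta_0$, then with the same exception the error norm of each group is at least $u$ times its previous value.*

*Proof.* A unit moves parallel to $x$. Its error norm is thus multiplied by at least the sine of the angle between that error and $x$. This sine is below $u$ with probability at most $Cu$. This proves the first claim when the first layer is farther than $\delta_0$ from the features.

Otherwise we must also treat the active head, which moves parallel to $G=(g(\lambda_k))_k$. Let $f$ be a unit vector orthogonal to its error, and choose $k$ with $|f_k|\ge K^{-1/2}$. The corresponding sine is at least $|f\cdot G|/\sqrt K$.

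Condition on the other fields. If the sine is below $u$, then $g(\lambda_k)$ lies in an interval of length $2Ku$. On $|\lambda_k|\le R$, this has probability at most $Cue^{R^2/2}$. Also $\Pr(|\lambda_k|>R)\le2e^{-R^2/4}$. Choose $R$ with $e^{-R^2/4}=u^{1/3}$. ∎

### C.2 A single block

For a unit $s$, define

$$D_s=e_s+|\theta|^2,\qquad\text{so that}\quad|\theta|^2\le D_s\le2|\theta|\quad\text{when }|\theta|\le1 .$$

**Lemma 6.** *There are $D_0,\kappa>0$ with the following property. Let $s\notin U_t$ and $0<D_s^0\le D_0$. Train on task $t$ forever, and let $\sigma$ be the first step with $|\theta|>\delta_0$. Then, for $0<u<1$,*

$$\Pr\Big(\inf_{\mu<\sigma}D_s^\mu\le uD_s^0\Big)\le Cu^\kappa .$$

*Proof.* Write $D=D_s$, $\hat\eta=\eta/N$ and $\rho=1-r/N$. By (6), $\mathbb E[|\theta_t^\mu|^2;\mu\le\sigma]\le\rho^\mu D^0$. Before $\sigma$, a step changes $D$ by at most $C|\theta_t|^2$ in conditional mean absolute value. Hence

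$$\mathbb E\big[|D^{\mu+1}-D^\mu|;\ \mu<\sigma\big]\le C\rho^\mu D^0. \tag{8}$$

*Step 1: the limiting process.* Let the starting points approach the solution, with $\theta^0/\sqrt{D^0}\to\bar\theta^0$ and $(w_s^0-w_s^*)/D^0\to y^0$. Then $|y^0|+|\bar\theta^0|^2=1$. Use the same inputs for all starting points.

At each fixed step, the rescaled variables converge almost surely. In the limit, only $\zeta=\bar\theta_t$ and $y$ move:

$$\zeta'=\zeta-\hat\eta(\phi\cdot\zeta)\phi,\qquad y'=y-\hat\eta\,b_s(\zeta)(\phi\cdot\zeta)\,g'(\lambda_s^*)\,x. \tag{9}$$

Here $b_s(\zeta)$ is the $s$-th head coordinate of $\zeta$. The ratio $D^\mu/D^0$ converges to $\bar D^\mu=|y^\mu|+|\bar\theta^\mu|^2$. By (6) and Fatou's lemma, $\mathbb E|\zeta^\mu|^2\le\rho^\mu|\zeta^0|^2$. Thus $y^\mu$ converges, almost surely and in $L^1$, to some $y^\infty$.

*Step 2: $\inf_\mu\bar D^\mu>0$ with positive probability.* If $\zeta^0=0$, then $\bar D^\mu\equiv1$. Otherwise every $\zeta^\mu$ is almost surely non-zero, since $\phi$ is almost surely not parallel to a given vector. It then suffices to exclude $y^\infty=0$ almost surely. We use a martingale–coboundary argument in the manner of Gordin (1969).

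The expected total displacement of $y$, starting from $\zeta$, is a vector-valued quadratic form $\Gamma(\zeta,\zeta)$. If $y^\infty=0$ almost surely, then

$$y^\mu+\Gamma(\zeta^\mu,\zeta^\mu)=0\quad\text{almost surely, for every }\mu .$$

By Lemma 1, $b_s(\zeta^1)=b_s(\zeta^0)-\hat\eta(\phi\cdot\zeta^0)g(\lambda_s^*)$ is a non-constant analytic function of the first input. It is therefore almost surely non-zero. Fix a typical value $\zeta$ of $\zeta^1$. Subtract the identities for $\mu=1,2$, and divide by $\hat\eta\,\phi\cdot\zeta$. This gives

$$b_s(\zeta)\,g'(\lambda_s^*)\,x=\hat\eta(\phi\cdot\zeta)\,\Gamma(\phi,\phi)-2\Gamma(\zeta,\phi)$$

for almost every $x$, and hence for every $x$.

Choose a vector $f$ with $f\cdot w_k^*=\delta_{ks}$, and put $x=zf$ with $z\in\mathbb R$. Since $s\notin U_t$, the vector $\phi(zf)$ is linear in $(z,g(z))$. Taking the inner product with $w_s^*$ yields

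$$z\,g'(z)=\Pi(z,g(z))$$

for a polynomial $\Pi$ of total degree at most three. Letting $z\to\pm\infty$ shows that $\Pi(z,\pm1)\equiv0$. So $\Pi(z,G)=(1-G^2)\Pi_1(z,G)$, with $\Pi_1$ of degree at most one. But $1-g(z)\le g'(z)/z$ for $z>0$. The right-hand side is then $O(g'(z))$ as $z\to\infty$, which is impossible.

*Step 3: a uniform bound.* We claim that there are $D_0,u_0,p_0>0$ such that $0<D^0\le D_0$ implies

$$\Pr\Big(\inf_{\mu<\sigma}D^\mu\ge u_0D^0\Big)\ge p_0. \tag{10}$$

Otherwise there are starting points, indexed by $i$, with $D^0\le1/i$ and $\Pr(\inf D^\mu\ge D^0/i)<1/i$. Pass to a subsequence as in Step 1. By Step 2, there are $u_1,p_1>0$ with $\Pr(\inf\bar D^\mu>2u_1)\ge3p_1$.

By (8), we can choose $m$ so that the total variation of $D^\mu/D^0$ over $m\le\mu<\sigma$ exceeds $u_1$ with probability at most $p_1$. For large $i$, with probability at least $2p_1$, we have $\sigma>m$ and $\min_{\mu\le m}D^\mu>2u_1D^0$. Thus $\Pr(\inf D^\mu\ge u_1D^0)\ge p_1$, a contradiction.

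*Step 4: iteration.* Let $\sigma_1$ be the first $\mu<\sigma$ with $D^\mu<u_0D^0$, or $\infty$ if there is none. By (10), $\Pr(\sigma_1<\infty)\le1-p_0$.

For $u\le1/2$, consider the event that $\sigma_1=\mu+1$ and $D^{\sigma_1}\le uu_0D^0$. It has probability at most $Cu^{1/6}$ by Lemma 5, and at most $C\rho^\mu$ by (8). Summing the smaller bound over $\mu$ gives

$$\Pr(\sigma_1<\infty,\ D^{\sigma_1}\le uu_0D^0)\le Cu^{1/7}.$$

For a small $\kappa>0$, uniformly in the starting point, it follows that

$$\mathbb E\big[(D^0/D^{\sigma_1})^\kappa;\ \sigma_1<\infty\big]\le1-p_0/2.$$

Restart at $\sigma_1$ to define $\sigma_2$, and so on, with $\sigma_0=0$. The strong Markov property bounds the corresponding expectation at $\sigma_j$ by $(1-p_0/2)^j$. The infimum of $D$ is at least $u_0$ times its value at the last finite $\sigma_j$. Therefore

$$\mathbb E\big(D^0/\inf_{\mu<\sigma}D^\mu\big)^\kappa\le2u_0^{-\kappa}/p_0,$$

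and Markov's inequality finishes the proof. ∎

### C.3 Proof of the lower bounds in Theorem 1

Put $\delta_1=\min\{D_0/2,\delta_0,1\}$ and $L=\log(1/|\theta|)$. Each block is an initial segment of the chain in Lemma 6. The lemma thus applies however the protocol chooses to end the block.

Suppose the state stays within $\delta_1$ of a solution during at most $\tau-1$ consecutive blocks. Their tasks leave some unit $s$ unused. If no block reduces $D_s$ by more than a factor $e^{B}$, then throughout these blocks

$$L\le2L_{\rm start}+(\tau-1)B+\log2. \tag{11}$$

*Starting near a solution.* If $h^0$ is small, Lemma 2 and (7) show that the state stays within $\delta_1$, except with probability $p/4$. Apply Lemma 6 to block $j$ and every unused unit, with $u=e^{-B_0j}$. For large $B_0$, the exceptional probabilities sum to at most $p/4$.

Outside these events, iterate (11) over successive windows of $\tau-1$ blocks. The additive term in window $i$ is $O(i)$, and $\sum_i i2^{-i}<\infty$. After $n$ switches we thus have $L\le C2^{n/(\tau-1)}$. Since $h\ge c|\theta|^2$, reaching $h\le\epsilon$ requires

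$$n\ge(\tau-1)\log_2\log(1/\epsilon)-C.$$

Fewer switches succeed with probability at most $p/2$.

*Starting anywhere.* Set $u=P^{-B_0}$. Apply Lemma 5 at each of the $P$ steps. Whenever its hypothesis holds, also apply Lemma 6 to the chain started at that step and driven by the subsequent inputs. Do this for every solution, task and unused unit. For large $B_0$, the union of the exceptional events has probability at most $p/2$.

Suppose $h\le\epsilon$ at some step. By Lemma 2, the state is then within $\delta_1$ of a solution. Consider its last entry into that ball, or step zero if it was always inside. At that step $L\le C\log P$, by Lemma 5. Iterating (11) from there gives

$$\log(1/\epsilon)\le C\,2^{n/(\tau-1)}\log P,$$

which is the claimed bound. ∎

## D The lower bound for the order-parameter dynamics

**Lemma 7.** *Under the assumptions of Theorem 2, there are $c,\delta_1>0$ such that any block starting with $|\theta(0)|\le\delta_1$ ends with $|\theta|\ge c|\theta(0)|^3$.*

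This implies Theorem 2(a). If $h$ is small, Lemma 2 places the state in such a ball. It either started there or entered through the boundary, and by (6) it cannot leave. Iterating Lemma 7 over at most $n+1$ blocks gives $\log(1/|\theta|)\le C3^n$. Lemma 1 converts this into the bound on $h$.

To prove the lemma, let the block train task $t$ on $[0,\alpha_1]$. By (4) and (6),

$$|\theta_t(\alpha)|\le|\theta_t(0)|e^{-r\alpha/2},\qquad |\mathcal L_t|\theta_t|^2|\le C|\theta_t|^2,\qquad |\mathcal L_t|\theta|^2|\le C|\theta|^2 .$$

If $\alpha_1\le1$, the last bound suffices. The squared error outside $\theta_t$ changes by only $O(|\theta(0)|^3)$ during the block, so the case $|\theta_t(0)|^2\le|\theta(0)|^2/2$ is also settled. We assume from now on that neither case occurs.

### D.1 Noise left in the unused units

Let $q=Q-MS^{-1}M^\top$ be the Gram matrix of the parts of the $w_k$ orthogonal to all features. Gaussian integration by parts in (1) gives

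$$\dot q=-\eta(Aq+qA)+\eta^2B,$$

where

$$A_{kl}=v_kv_l\,\mathbb E[g'(\lambda_k)g'(\lambda_l)]+\delta_{kl}v_k\,\mathbb E[\Delta g''(\lambda_k)],\qquad B_{kl}=v_kv_l\,\mathbb E[\Delta^2g'(\lambda_k)g'(\lambda_l)].$$

Near the solution,

$$\ell^\top B\ell\ge c\,|\theta_t|^2\sum_k\ell_k^2v_k^2\qquad\text{for all }\ell. \tag{12}$$

Otherwise, normalising and passing to a limit would give $\mathbb E[(\phi\cdot\zeta)^2(\sum_kb_kg'(\lambda_k^*))^2]=0$ with $\zeta\neq0$ and $b\ne0$. This is impossible, since both factors are non-zero analytic functions.

Fix $s\ne t$, and solve $\dot\ell=\eta A\ell$ backwards from $\ell_k(\alpha_1)=\delta_{ks}$. We have $A_{tt}>0$. Every other entry of $A$ is $O(|\theta_t|)$, and so has integral $O(\delta_1)$. Gronwall's inequality gives $|\ell|\le2$. Integrating the equation for $\ell_s$ then gives $\ell_s\ge1/2$.

Since $\frac{\mathrm d}{\mathrm d\alpha}\ell^\top q\ell=\eta^2\ell^\top B\ell$, we may use (12) and sum over $s$ to obtain

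$$|\theta(\alpha_1)|^2\ge\sum_{s\ne t}q_{ss}(\alpha_1)\ge c\,|\theta_t(0)|^2\int_0^1\sum_{s\ne t}v_s^2\,\mathrm d\alpha. \tag{13}$$

It remains to show that the integral is at least $c|\theta_t(0)|^4$.

### D.2 The off-diagonal readouts cannot stay small

Write $w_t=(1+m)w_t^*+u$ with $u\perp w_t^*$, and put

$$a=v_t-1,\qquad d=|u|^2,\qquad b=m-d/2,\qquad \chi_s=u\cdot w_s .$$

Let $X=(a,b,d,(\chi_s,v_s)_{s\ne t})$. Then $|\theta_t|^2\le C|X|$.

The ODEs are analytic in the order parameters near the solution (Saad & Solla, 1995). Also $X=0$ implies $\Delta=0$, whatever the positions of the other units. Hence $\dot X=JX+O(|\theta||X|)$ for a constant matrix $J$. On $[0,1]$ this gives

$$X(\alpha)=e^{J\alpha}X(0)+O(\delta_1|X(0)|). \tag{14}$$

We claim that a solution of $\dot X=JX$ whose components $v_s$ all vanish on $[0,1]$ is zero. The computation follows the usual linearisation of Biehl & Schwarze (1995). It uses

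$$\mathbb E[g(w\cdot x)g(w'\cdot x)]=\frac2\pi\arcsin\frac{w\cdot w'}{\sqrt{(1+|w|^2)(1+|w'|^2)}}$$

and its gradient in $w$. With all $v_s=0$, and primes denoting derivatives in $\eta c_2\alpha$, the linear equations are

$$a'=-\beta a-\frac b2-d,\qquad b'=-\frac a2-\frac b3+\Big(\frac13+\frac\nu2\Big)d,\qquad d'=-\nu d,\qquad \chi_s'=-\chi_s. \tag{15}$$

The conditions $v_s'=0$ read

$$\varrho\,a+b+\chi_s/\sin\vartheta=0. \tag{16}$$

The constants are

$$\beta=\frac\pi{2\sqrt3},\qquad \nu=2-\frac{\eta c_4}{c_2}\in(1,2),\qquad \vartheta=\arcsin\frac\gamma2,\qquad \varrho=\frac{2\vartheta}{\tan\vartheta}\in(2\beta,2).$$

The system for $(a,b,d)$ has no eigenvalue $-1$, because $\nu\ne1$ and $\frac23(1-\beta)\ne\frac14$. So (16) splits into $\chi_s=0$ and $b=-\varrho a$. Substituting (15) into $\varrho a'+b'=0$ gives $C_1a=C_2d$, where

$$C_1=\frac{\varrho^2}2-\Big(\beta-\frac13\Big)\varrho-\frac12\in(0.10,\,0.36),\qquad C_2=\varrho-\frac13-\frac\nu2>0.48 .$$

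Thus $a$ is proportional to $d$, and $a'=-\nu a$. The first equation of (15) now gives $d=(\nu+\varrho/2-\beta)a$. This coefficient exceeds $1$, whereas $C_1/C_2<1$. Hence $a=b=d=0$, proving the claim.

For the linear system, $\int_0^1\sum_{s\ne t}v_s^2\,\mathrm d\alpha$ is therefore a positive definite quadratic form in $X(0)$. By (14), for small $\delta_1$ the true trajectory satisfies

$$\int_0^1\sum_{s\ne t}v_s^2\,\mathrm d\alpha\ge c|X(0)|^2\ge c|\theta_t(0)|^4 .$$

Together with (13), this proves Lemma 7. ∎
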